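# Beyond Sign-Rank: On the Exact Hardness Threshold for Recall in Fixed-Dimensional Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful retrieval diagnostic would read a table of relevance judgments and predict whether a small embedding can serve it. We prove that no efficient diagnostic does this on all tasks unless P = NP, and we determine exactly how much recall can be guaranteed. Fix the number $k$ of relevant documents per query, a dimension $D$, a depth $B$ and $\varepsilon>0$. It is NP-hard to distinguish two kinds of fully judged tasks. In the first, a 13-dimensional embedding ranks every query perfectly. In the second, every $D$-dimensional inner-product embedding places at most $\lfloor D/2\rfloor$ relevant documents in the top $B$, for all but an $\varepsilon$ fraction of queries. When $\lfloor D/2\rfloor\le\min(k,B)$, the moment curve attains $\lfloor D/2\rfloor$ on every task, so this threshold is exact. The result extends to semi-algebraic retrievers of fixed size, including diffusion samplers with ReLU denoisers: on the hard tasks, $a$ conditioning coordinates recover at most $2a$ relevant documents for almost every query. The reduction starts from the recent perfect-completeness theorem for 4-to-1 games, and the 2-to-1 version lowers 13 to 9.

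## 1. Introduction

A retrieval system compresses a query into a few numbers and uses them to select documents from a large corpus. For inner-product models, the dimension needed for perfect retrieval is essentially the sign-rank of the relevance matrix (Weller et al., 2025). If every query has $n_q=k$ relevant documents, dimension $2k$ always suffices (Alon et al., 1985). That construction spends two coordinates on each relevant document. The purpose of training is to find structure in the task and do better.

Anonymous (n.d.) seek a cheap diagnostic for how close a task is to the sign-rank barrier, and hence for when diffusion with token-level conditioning is worth its cost. Since exact sign-rank is NP-hard, they use $n_q$ as a proxy. The hardness of exact computation leaves much room, however. A practitioner will accept extra dimensions, some missed documents, a long list for a re-ranker, and a nonlinear decoder. The relevant question is whether low-dimensional structure can be detected or exploited after all these concessions.

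In this work, we show that in the worst case it cannot. Throughout, dimensions, depths, model sizes and $k$ are arbitrary constants, while the corpus grows. Our contributions are as follows:

- **An Exact Threshold for Recall:** Suppose a task has a perfect 13-dimensional embedding. It is still NP-hard to find a $D$-dimensional embedding with Recall@$B$ at least $\lfloor D/2\rfloor/k+\varepsilon$. For $\lfloor D/2\rfloor\le\min(k,B)$, recall $\lfloor D/2\rfloor/k$ is attained by document vectors that ignore the judgments.

- **A Barrier for Nonlinear Retrievers:** The same tasks defeat every fixed-size semi-algebraic retriever whose query representation has far fewer than $k$ coordinates. This bound is tight within a factor of two.

- **A Lifting Theorem:** We convert constant-length shortlists into a fully judged corpus in deterministic polynomial time. A perfect embedding needs five more dimensions, while the best achievable success rate rises by at most an arbitrarily small constant.

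## 2. Related Work

**Capacity of embeddings** Weller et al. (2025) connect retrieval with sign-rank. Bangachev et al. (2026) study the dimension needed for optimal margins, and Agarwal et al. (2026) separate single-vector from multi-vector models. These results concern which embeddings exist. Wikum et al. (2026) prove statistical-query hardness of learning a query encoder. In our setting all queries and judgments are given, and both encoders may be arbitrary tables.

**Hardness of finding embeddings** Deciding whether sign-rank is at most three is NP-hard (Basri et al., 2009; Bhangale & Kopparty, 2015). The latter paper leaves open even approximation within an additive two. Alon et al. (2016) give an $O(N/\log N)$ approximation for $N\times N$ matrices. Arvanitakis et al. (2026) prove hardness of approximation for triplet constraints that no embedding satisfies completely.

A gap in sign-rank, however large, can be caused by one misranked query. Our theorem concerns almost all queries, permits false positives, and matches an algorithm at every dimension.

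**Techniques** Our shortlist test follows the long-code and influence-decoding method used for coloring by Dinur et al. (2009). One step is a form of the "It Ain't Over Till It's Over" theorem of Mossel et al. (2010). The lift uses the number-on-the-forehead discrepancy argument of Babai et al. (1992), and the fact that constant Hamming distance has constant sign-rank (Göös et al., 2025). Lemma A.4 is a higher-arity relative of polynomial semi-algebraic regularity (Fox et al., 2016). Qualitative regularity results of this kind are due to Chernikov & Towsner (2020).

## 3. Framework for Analyzing Achievable Recall

A *task* consists of a finite corpus $\mathcal D$, a finite multiset of queries $\mathcal Q$, and relevance sets $\mathcal S_q\subseteq\mathcal D$ of size $n_q=k$. It is fully judged: every document outside $\mathcal S_q$ is irrelevant to $q$.

### 3.1. Retrievers

A subset of $\mathbb R^n$ has *complexity at most $c$* if $n\le c$ and it is a Boolean combination of at most $c$ polynomial inequalities of degree at most $c$. The coefficients are arbitrary reals.

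A *retriever of complexity at most $c$* has at most $c$ scoring heads
$$S_i:\mathbb R^a\times\mathbb R^D\to\mathbb R,$$
each with a graph of complexity at most $c$. It is used with arbitrary encoders $E:\mathcal Q\to\mathbb R^a$ and $f:\mathcal D\to\mathbb R^D$.

A document $d$ is *returned at depth $B$* if, for some head $i$, at most $B$ documents $d'$ satisfy
$$S_i(E(q),f(d'))\ge S_i(E(q),f(d)).$$
Thus ties are not resolved in the retriever's favor. Recall@$B$ is the fraction of $\mathcal S_q$ returned, averaged over queries.

The *inner-product retriever* has $a=D$ and the single head $\langle\cdot,\cdot\rangle$. The definition also covers MaxSim with a bounded number of tokens and ReLU scoring networks of bounded size.

### 3.2. What Every Task Allows

Give each document a distinct real number $z_d$, and put $f(d)=(z_d,z_d^2,\dots,z_d^D)$. For any $j\le\lfloor D/2\rfloor$ relevant documents $d_1,\dots,d_j$, the score
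$$-\prod_{i\le j}(z_d-z_{d_i})^2$$
is an inner product with $f(d)$, up to a constant. It ranks those $j$ documents above all others. This is the classical moment-curve construction.

With $a$ heads, one can instead take $f(d)=z_d$ and $S_i(e,z)=-(e_i-z)^2$. Each query coordinate then names one document, and $\min(a,k)$ relevant documents are returned at depth one.

### 3.3. Summarizing the Framework

Define the *capacity* of a retriever by
$$
\kappa=\begin{cases}\lfloor D/2\rfloor&\text{for the inner-product retriever},\\ 2a&\text{for any other retriever.}\end{cases}\tag{1}
$$
Naming documents individually attains the first value and half of the second. We ask whether a promise of low-dimensional structure lets an efficient method exceed $\kappa$.

## 4. Hardness of Retrieval with Fixed-Dimensional Conditioning

### 4.1. The Threshold

Let $\Delta$ be a constant for which $\Delta$-to-1 games are NP-hard with perfect completeness, as stated in Appendix A.1. Set $D_0=2\Delta+5$. Fei et al. (2026) establish $\Delta=4$, giving $D_0=13$. OpenAI (2026) establish $\Delta=2$, giving $D_0=9$.

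**Theorem 4.1.** *Fix positive integers $k,B,c$ and $\varepsilon>0$. Given a task with $n_q=k$ for all queries, it is NP-hard to distinguish the following cases.*

- ***Yes.*** *An inner-product embedding of dimension $D_0$ ranks every relevant document strictly above every irrelevant one, for every query.*
- ***No.*** *For every retriever of complexity at most $c$ and all encoders, at most an $\varepsilon$ fraction of queries have more than $\kappa$ relevant documents returned at depth $B$.*

**Corollary 4.2.** *Fix $k,B,D$ and $\varepsilon>0$, with $\lfloor D/2\rfloor\le\min(k,B)$. On tasks promised to satisfy the Yes case, a $D$-dimensional inner-product embedding with Recall@$B$ at least $\lfloor D/2\rfloor/k$ can be found in polynomial time. Finding one with Recall@$B$ at least $\lfloor D/2\rfloor/k+\varepsilon$ is NP-hard.*

The algorithm is in Sec. 3.2. For hardness, apply Theorem 4.1 with $\varepsilon/2$ and evaluate the recall of the proposed embedding.

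Exact realization is the special case $D=2k-1$, $B=k$. It is NP-hard to distinguish sign-rank at most $D_0+1$ from sign-rank at least $2k$, among matrices with $k$ positive entries per row. Every such matrix has sign-rank at most $2k+1$.

### 4.2. Embedding Conditioning vs. Token Conditioning

Consider diffusion in document space with a ReLU denoiser of fixed size, a fixed number of steps, and a fixed number of samples. Each sample is followed by nearest-neighbor search. Once the noise $\xi_i$ of sample $i$ is fixed, its endpoint $G(e,\xi_i)$ is piecewise affine in the conditioning vector $e$. The system is therefore a retriever with heads
$$S_i(e,p)=-\|G(e,\xi_i)-p\|^2,$$
whose complexity is bounded independently of the noise and the weights. Averaging the No case over the noise bounds its expected recall by $2a/k+\varepsilon$.

On these tasks, any fixed amount of denoising leaves the query needing a number of coordinates proportional to $k$. One token per relevant document suffices by Sec. 3.2. It is NP-hard to tell such a task from one that $D_0$ coordinates solve perfectly.

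## 5. The Reduction

### 5.1. Methodology

**Shortlists.** We first build lists of $K$ items, with $k$ relevant items and $K-k$ distractors (Theorem A.3). In the Yes case, items have hidden colors on a circle. The distractors of a list occupy $\Delta$ short arcs, and its relevant items avoid them.

In the No case, a region of embedding space with noticeable mass contains many distractors. A short output must therefore come from a region of tiny mass. Such a region rarely contains $\kappa+1$ relevant items.

**Lifting.** A full corpus also requires rejecting every document outside the shortlist, which could cost about $K$ dimensions. We replace queries by strings of $K$ tokens and documents by strings with one token erased. Five dimensions then suffice to identify the shortlist.

A pseudorandom function assigns an original item to each document. Theorem A.5 shows that the extra information in the tokens gives an embedding almost no advantage.

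### 5.2. Discussion

Anonymous (n.d.) observe that a large $n_q$ permits geometric difficulty without implying it. Theorem 4.1 shows that no efficient statistic resolves this ambiguity on all tasks, unless P = NP. A diagnostic that succeeds on real data must rely on some further property of that data. The existence of a very small perfect embedding is not enough.

### 5.3. Limitations and Future Work

**Constants.** The theorem is a worst-case statement with very large constants. It does not cover dimensions or depths that grow with the corpus. The task is built after $B$ is fixed, and $K$ is much larger than $B$.

**Models.** Exact softmax attention is not semi-algebraic and is not covered. We make no claim about the margin of the embedding in the Yes case, or that $D_0$ is minimal.

**Imported hardness.** The two game theorems are recent preprints. Either one suffices, and we use it as a black box.

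## 6. Conclusion

For fixed parameters, the best recall that efficient inner-product retrieval can guarantee is that of the moment curve, unless P = NP. This holds even when a perfect embedding exists in dimension $D_0$. Longer candidate lists of fixed length do not change the threshold, and fixed-size semi-algebraic decoders change it by at most a constant factor.

## Impact Statement

This work is theoretical. Its hard instances are synthetic and do not predict the performance of a deployed system.

## References

- Agarwal, Agrawal, Basu, Garg, Shiragur (2026). Retrieval needs multivectors: an exponential separation. arXiv:2608.21494.
- Alon, Frankl, Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. FOCS.
- Alon, Moran, Yehudayoff (2016). Sign rank versus VC dimension. COLT.
- Anonymous (n.d.). Beyond embeddings: on the geometry of probabilistic information retrieval via diffusion. ICML submission.
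- Arvanitakis, Chatziafratis, Luo (2026). Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
- Babai, Nisan, Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. JCSS.
- Bangachev, Bresler, Kogan, Polyanskiy (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Basri, Felzenszwalb, Girshick, Jacobs, Klivans (2009). Visibility constraints on features of 3D objects. CVPR.
- Bhangale, Kopparty (2015). The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486.
- Chazelle (1993). Cutting hyperplanes for divide-and-conquer. Discrete Comput. Geom.
- Chernikov, Towsner (2020). Hypergraph regularity and higher arity VC-dimension. Preprint.
- Clarkson, Shor (1989). Applications of random sampling in computational geometry, II. Discrete Comput. Geom.
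- Dinur, Mossel, Regev (2009). Conditional hardness for approximate coloring. SIAM J. Comput.
- Fei, Minzer, Wang (2026). On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378.
- Fox, Pach, Suk (2016). A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. arXiv:1502.01730.
- Göös, Harms, Imbach, Sokolov (2025). Sign-rank of $k$-Hamming distance is constant. FOCS.
- Hązła, Holenstein, Mossel (2018). Product space models of correlation: between noise stability and additive combinatorics. arXiv:1509.06191.
- Matoušek (2002). *Lectures on Discrete Geometry*. Springer.
- Mossel, O'Donnell, Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. Ann. Math.
- OpenAI (2026). Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab.
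- Weller, Boratko, Naim, Lee (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
- Wikum, Mishra, Saberi, Wagner (2026). Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749.

## A. Proofs

### A.1. Imported Results

**Games.** A $\Delta$-to-1 game has a distribution on edges $e=(u,w)\in U\times W$ and maps $\pi_e:[L']\to[L]$ whose fibers have size at most $\Delta$. Its value is the largest probability, over labelings, that $\pi_e$ sends the label of $w$ to the label of $u$. For every $\delta>0$ there are constants $L,L'$ for which distinguishing value $1$ from value at most $\delta$ is NP-hard. This holds for $\Delta=4$ (Fei et al., 2026) and for $\Delta=2$ (OpenAI, 2026).

**Low-influence hitting.** Write $\operatorname{Inf}_j(g)=\mathbb E\operatorname{Var}(g\mid x_{-j})$. Let $(x_j,y_j)$ be independent copies of a pair on a finite set $\Omega^2$, with uniform marginals and maximal correlation at most $\rho<1$. For every $\gamma>0$ there is $\tau>0$, independent of the number of coordinates, such that $[0,1]$-valued functions $g,G$ with all influences at most $\tau$ satisfy
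$$
\mathbb E\,g(x)G(y)\ge(\mathbb Eg\;\mathbb EG)^{2/(1-\rho^2)}-\gamma.\tag{2}
$$
This is the two-function case of Theorem 4.1 of Hązła et al. (2018), which adapts a theorem of Mossel.

**Real geometry.** We use the following standard facts; see also Matoušek (2002).

1. A first-order formula of bounded length, built from sets of bounded complexity, defines a set of bounded complexity (Tarski–Seidenberg).
2. Any $n$ sets of bounded complexity in $\mathbb R^a$ have $O(n^a)$ membership patterns (Milnor–Thom, Warren). The associated range spaces therefore have bounded VC dimension, so the $\varepsilon$-net and uniform convergence theorems apply.
3. Given finitely many weighted hyperplanes in a fixed dimension $m$ and $r\ge1$, a box can be partitioned into $O(r^m)$ relatively open simplices, each crossed by at most a $1/r$ fraction of the weight (Chazelle, 1993). A hyperplane crosses a simplex if it meets it without containing it.
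4. For fixed $j,D$, halfspaces cut $O(n^{\lfloor D/2\rfloor})$ subsets of size $j$ from $n$ points in $\mathbb R^D$ (Clarkson & Shor, 1989). Repeated and degenerate points are allowed, since these subsets survive small perturbations.

### A.2. Two Geometric Lemmas

A *range* of a retriever is a set
$$\bigcup_i\{p:S_i(e,p)\ge b_i\},\qquad e\in\mathbb R^a,\quad b_i\in\mathbb R\cup\{\infty\}.$$
All measures below are finitely supported probability measures.

**Lemma A.1.** *For every $c$ and $\varepsilon>0$ there is $\lambda>0$ with the following property. For any retriever of complexity at most $c$ and any measure $\nu$, the probability that $\kappa+1$ independent samples lie in a common range of $\nu$-measure at most $\lambda$ is at most $\varepsilon$.*

**Proof** 1. **Counting outputs**: Among any $n$ points, ranges cut out $O(n^\kappa)$ subsets of size $\kappa+1$, with a constant depending only on $c$. For inner products this is fact 4.

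In general, $O(n^2)$ comparisons determine the rankings of all heads. By fact 2, there are $O(n^{2a})$ systems of rankings as $e$ varies. Each gives at most $(\kappa+2)^c$ such subsets.

2. **Adding samples**: Put $\lambda=1/(2n)$ and extend the sample to $n$ points. If the first $\kappa+1$ points lie in a range of measure at most $\lambda$, then with probability at least $1/2$ that range contains none of the others. By exchangeability, the probability in the lemma is at most
$$2\,O(n^\kappa)\Big/\binom n{\kappa+1}=O(1/n).$$
Take $n$ large. ∎

**Lemma A.2.** *For every $c$ there is $C=C(c)$ with the following property. For every measure $\mu$ on $\mathbb R^D$, $D\le c$, and every $0<\eta\le1/2$, there are at most $\eta^{-C}$ pairs $A^-\subseteq A^+$ of complexity at most $C$, with $\mu(A^+\setminus A^-)\le\eta$, such that every set $A$ of complexity at most $c$ satisfies $A^-\subseteq A\subseteq A^+$ for one of the pairs.*

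We call these pairs *brackets*.

**Proof** Scale the coefficient vectors of polynomials of degree at most $c$ into a box. Each support point $p$ defines the hyperplane of polynomials vanishing at $p$, with weight $\mu(p)$. Apply fact 3 with $r=c/\eta$.

Choose a Boolean function and one simplex for each of the $c$ polynomials. Let $A^-$ and $A^+$ be the intersection and union of all sets obtained with these choices. They have bounded complexity by fact 1. The hyperplane of any point in $A^+\setminus A^-$ crosses a chosen simplex, so this difference has measure at most $\eta$. There are $\eta^{-O(1)}$ choices. ∎

### A.3. Hardness for Shortlists

A *shortlist instance* is a distribution on pairs $(v,P)$, where $v\in V^K$ lists $K$ items and $P\subseteq[K]$ marks $k$ relevant positions.

Given a retriever, let $F_P\subseteq(\mathbb R^D)^K$ consist of the $K$-document corpora for which some query vector returns more than $\kappa$ positions of $P$ at depth $B$. By fact 1, the complexity of $F_P$ is bounded in terms of $c$ and $K$. Define
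$$
\operatorname{val}=\max_{p_1,\dots,p_K:V\to\mathbb R^D}\ \Pr\big[(p_1(v_1),\dots,p_K(v_K))\in F_P\big].\tag{3}
$$

**Theorem A.3.** *Fix $k,B,c$ and $0<\varepsilon<1/2$. For some $K\ge3$, it is NP-hard to distinguish shortlist instances of the following kinds.*

- ***Yes.*** *There is $\phi:V\to\mathbb R^{2\Delta}$ such that, for every $(v,P)$ in the support, some affine function is positive at $\phi(v_h)$ for $h\in P$ and negative for $h\notin P$.*
- ***No.*** *Every retriever of complexity at most $c$ has $\operatorname{val}\le6\varepsilon$.*

**Interpretation** Relevant items depend only weakly on the hidden randomness of a list, so they cannot concentrate in a small region. Distractors depend on it strongly. Even so, keeping them out of a large region requires solving the game.

**Proof** The construction uses constants $s,K,\delta$. They are fixed in Steps 1, 7 and 6, and none depends on the game or its alphabet.

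1. **Two channels**: Let $c_1$ bound the complexity of the superlevel sets of the heads. Put $C_1=C(c_1)$ from Lemma A.2 and $r=2C_1+2$. Choose $s$ so that $\theta=3\Delta^2/s\le1/(12r)$. Let $\Omega=\mathbb Z_s^\Delta$, with the uniform measure.

   The *negative channel* sends $x\in\Omega$ to $x+\zeta-\zeta'$, for independent uniform $\zeta,\zeta'\in\{0,1\}^\Delta$. Its operator is $T^*T$, where $Tg(x)=\mathbb Eg(x+\zeta)$. On a character involving $j$ coordinates, $T$ has an eigenvalue of modulus at most $\rho^j$, where $\rho=\cos(\pi/s)$. We use $T$ on any power of $\mathbb Z_s$.

   For the *positive channel*, let $\beta(x,y)$ indicate that $y_i-x_j\in\{-1,0,1\}$ for some $i,j$. This function is symmetric, and its row means $b(x)$ are at most $\theta$. We seek a transition density
   $$J(x,y)=(1-\beta(x,y))(1+\alpha(x)+\alpha(y)).$$
   Its row and column means equal one exactly when
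   $$\alpha(x)+\mathbb E\alpha=b(x)+b(x)\alpha(x)+\mathbb E_y\beta(x,y)\alpha(y).$$
   The operator on the left has inverse $g\mapsto g-\frac12\mathbb Eg$, of sup norm at most $3/2$. The equation is thus a fixed-point problem with contraction factor at most $3\theta$. Its unique solution is rational and satisfies $\|\alpha\|_\infty\le2\theta$. Hence $J\ge0$ and
   $$\mathbb E_y(J(x,y)-1)^2\le\theta+16\theta^2\le3\theta.$$

   By Cauchy–Schwarz, $|Jg-\mathbb Eg|^2\le3\theta\operatorname{Var}g$ pointwise. For a constant $b$ and mean-zero $Z$, smoothness of $L^r$ gives $\|b+Z\|_r^2\le b^2+(r-1)\|Z\|_r^2$ (see Rio, 2009). Since $3\theta(r-1)\le1$,
   $$\|Jg\|_r\le\|g\|_2.\tag{4}$$
   By Minkowski's integral inequality, (4) also holds for tensor powers of $J$.

2. **Construction**: Take a $\Delta$-to-1 game with soundness $\delta$. For each edge, fix an injection $\iota_e:[L']\to[L]\times[\Delta]$ with first coordinate $\pi_e$. Identify $\Omega^L$ with $\mathbb Z_s^{[L]\times[\Delta]}$, and put $V=W\times\mathbb Z_s^{L'}$.

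   Draw $u$ from its marginal, a uniform $x\in\Omega^L$, and a uniform $k$-set $P\subseteq[K]$. Then do the following independently for each position $h$:

   - Draw an edge $e=(u,w)$ conditional on $u$.
   - Pass each block of $x$ through the positive channel if $h\in P$, and through the negative channel otherwise, obtaining $y$.
   - Set $v_h=(w,y\circ\iota_e)$.

   This distribution can be tabulated in polynomial time.

3. **Completeness**: Given a labeling that satisfies every edge, color $(w,y)$ by the entry of $y$ at the label of $w$. In a list, consider the block of $x$ at the label of $u$. Its $\Delta$ entries are the centers of $\Delta$ arcs of length three. All distractor colors lie in these arcs, and all relevant colors avoid them.

   Merge the arcs into at most $\Delta$ disjoint arcs. For each, choose a trigonometric polynomial of degree one that is negative on that arc and positive on the rest of $\mathbb Z_s$. Their product has degree at most $\Delta$ and the required signs. Take $\phi$ to be the $2\Delta$ nonconstant trigonometric features of the color.

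4. **Light sets stay light**: Now suppose the game has value at most $\delta$. Fix a retriever and maps $p_h$. For $A\subseteq\mathbb R^D$, define
   $$f_{w,A}(y)=\Pr_h[p_h(w,y)\in A],\qquad G_{u,A}(y)=\mathbb E_{e=(u,w)\mid u}\,f_{w,A}(y\circ\iota_e),$$
   with $h$ uniform. These give three measures:
   $$\mu_u(A)=\mathbb EG_{u,A},\qquad \mu^+_{u,x}(A)=JG_{u,A}(x),\qquad \mu^-_{u,x}(A)=T^*TG_{u,A}(x).$$
   The last two are the laws of an embedded relevant item and an embedded distractor at a uniform position.

   Take $\lambda$ from Lemma A.1 with error $2^{-k}\varepsilon$. For each $u$, fix brackets for complexity $c_1$, measure $\mu_u$ and accuracy $\eta$. By (4), Markov's inequality and $\|G_{u,A}\|_2^2\le\mu_u(A)$, the statement
   $$\mu_u(A^+)\le2\eta\ \Longrightarrow\ \mu^+_{u,x}(A^+)\le\lambda/c\quad\text{for all brackets}\tag{5}$$
   fails with probability at most $\eta^{-C_1}(2\eta)^{C_1+1}(c/\lambda)^r$ over $x$. Fix $\eta$ so that this is at most $\varepsilon$.

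5. **Heavy sets attract distractors**: Put $\varepsilon'=\varepsilon\eta^{C_1}$ and $\gamma=\frac14(\eta\varepsilon')^{2/(1-\rho^2)}$. Let $\tau$ be $\gamma^2$ times the influence threshold in (2) for the pair $(x,x-\zeta')$ and error $\gamma$.

   Call $u$ *exceptional* if $TG_{u,A}$ has a block of influence greater than $\tau$ for some $A$ of complexity at most $C_1$. Suppose $u$ is not exceptional. Take a lower bracket with $\mu_u(A^-)\ge\eta$, and write $G=TG_{u,A^-}$.

   Let $g=\psi(T^*G)$, where $\psi$ equals one on $[0,\gamma]$, equals zero on $[2\gamma,1]$, and is linear in between. The influences of $g$ are at most $\tau/\gamma^2$, and
   $$\mathbb E\,g(x)G(x-\zeta')=\mathbb E[g\,T^*G]\le2\gamma.$$
   If $\mathbb Eg\ge\varepsilon'$, then (2) bounds the same quantity below by $3\gamma$. Therefore $\Pr[T^*G\le\gamma]<\varepsilon'$. By a union bound, with probability at least $1-\varepsilon$ over $x$,
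   $$\mu_u(A^-)\ge\eta\ \Longrightarrow\ \mu^-_{u,x}(A^-)>\gamma\quad\text{for all brackets.}\tag{6}$$

6. **Exceptional vertices are rare**: Let $\Lambda(w)$ contain every label $l$ such that $\operatorname{Inf}_l(Tf_{w,A})\ge\tau/(2\Delta)$ for some $A$ of complexity at most $C_1$. We first bound its size.

   Apply Lemma A.2 with complexity $C_1$ and accuracy $\eta'=\tau/(8\Delta)$ to the law of $p_h(w,y)$, with $h,y$ uniform. Every $f_{w,A}$ is within $\sqrt{\eta'}$ in $L^2$ of one of boundedly many functions $f_{w,A^-}$. The map $f\mapsto\operatorname{Inf}_l(Tf)^{1/2}$ is a seminorm bounded by $\|f\|_2$. So each $l\in\Lambda(w)$ has influence at least $\eta'$ on one of the functions $Tf_{w,A^-}$.

   Each of these functions has total influence at most $\max_j j\rho^{2j}\le1/(1-\rho^2)$. Thus $|\Lambda(w)|\le\Lambda_0$ for a constant $\Lambda_0$ independent of the game.

   Label each exceptional $u$ by a block $j$ witnessing the definition, with its set $A$. Influence is convex and at most one. Hence, on at least a $\tau/2$ fraction of the edges at $u$, block $j$ has influence at least $\tau/2$ on $y\mapsto(Tf_{w,A})(y\circ\iota_e)$. A block's influence is at most the sum of the influences of its coordinates. For these edges, $\Lambda(w)$ therefore meets $\pi_e^{-1}(j)$.

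   Label each $w$ by a random element of $\Lambda(w)$, or arbitrarily if it is empty. This shows
   $$\delta\ge\Pr[u\text{ exceptional}]\cdot\frac{\tau}{2\Lambda_0}.$$
   Fix $\delta\le\varepsilon\tau/(2\Lambda_0)$. Exceptional vertices then have mass at most $\varepsilon$.

7. **Final bound**: Choose $M$ with $\Pr[\operatorname{Bin}(M,\gamma)\le B]\le\varepsilon'$, and then $K\ge(k+M)^2/\varepsilon$. Inspect the $k$ relevant positions in random order, together with $M$ random distractor positions. Given $u,x$, their embeddings are within total variation $\varepsilon$ of $k$ independent samples from $\mu^+_{u,x}$ and $M$ independent samples from $\mu^-_{u,x}$. We work with these independent samples.

   Outside five further events, each of probability at most $\varepsilon$, the following hold:

   - The vertex $u$ is not exceptional.
   - Statement (5) holds.
   - Statement (6) holds.
   - Every lower bracket with $\mu^-_{u,x}(A^-)>\gamma$ contains more than $B$ inspected distractors.
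   - No range of $\mu^+_{u,x}$-measure at most $\lambda$ contains $\kappa+1$ relevant samples.

   Consider any query vector. For each head, take the superlevel set at the lowest score of a relevant item that it returns, or the empty set if it returns none. This set contains at most $B$ items. Its bracket must therefore satisfy $\mu_u(A^-)<\eta$, so $\mu_u(A^+)<2\eta$. By (5), the set has $\mu^+_{u,x}$-measure at most $\lambda/c$.

   The union over heads is a range of measure at most $\lambda$ that contains all returned relevant items. There are thus at most $\kappa$ of them, and $\operatorname{val}\le6\varepsilon$. ∎

### A.4. Lifting Shortlists to a Corpus

Let $X=X_1\times\dots\times X_r$ be a finite product with the uniform measure. A *cylinder intersection* is a product $\prod_jg_j$, where $g_j:X\to\{0,1\}$ does not depend on coordinate $j$. A *test of complexity $c$* is a function
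$$t\mapsto\mathbf 1_\Phi(z_1(t),\dots,z_r(t)),$$
where $\Phi$ has complexity at most $c$ and each $z_j$ is an arbitrary vector-valued function that does not depend on $t_j$.

**Lemma A.4.** *For every $r,c$ there is $C$ such that, for $0<\varepsilon\le1/2$, every test of complexity $c$ is within $\varepsilon$ in $L^1$ of a sum of at most $\varepsilon^{-C}$ cylinder intersections.*

**Interpretation** A real vector can store arbitrarily many bits. For a test of bounded complexity, only $O(\log(1/\varepsilon))$ bits matter.

**Proof** We induct on $j$, for all $c$ at once, assuming that $\Phi$ depends only on $z_1,\dots,z_j$. For $j=0$ the test is constant.

1. **Linearization**: Let $\zeta(t_{-j})\in\mathbb R^m$ list the nonconstant monomials of $z_j$ of degree at most $c$. The test is decided by the signs at $\zeta$ of $c$ affine functions. Their coefficients are polynomials in $z_1(t),\dots,z_{j-1}(t)$. Fix a box containing all values of $\zeta$.

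2. **A surrogate point**: Sample $R=O(\varepsilon^{-2})$ values of $t_j$. For fixed $t_{-j}$, they supply $cR$ affine functions. Add the $2m$ affine functions defining the box.

   The points with the same signs as $\zeta$ form a bounded, relatively open polytope. Each of its vertices is the unique common zero of $m$ of these functions. The barycenter $\zeta'$ of a maximal affinely independent set of vertices lies in the polytope.

   Thus $\zeta'$ is specified by a list $\alpha(t_{-j})$ of at most $m(m+1)$ indices. There are $\varepsilon^{-O(1)}$ possible lists.

3. **The surrogate is accurate**: Fix $t_{-j}$. By the $\varepsilon$-net theorem, the following holds with probability at least $1-\varepsilon/4$: any two points with equal signs on the sample have equal signs for all but an $\varepsilon/4$ fraction of $t_j$. Averaging over $t_{-j}$, we can fix one sample for which replacing $\zeta$ by $\zeta'$ changes the test on at most an $\varepsilon/2$ fraction of $X$.

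4. **Induction**: The modified test has the form
   $$\sum_\alpha\mathbf 1[\alpha(t_{-j})=\alpha]\;\mathbf 1_{\Phi_\alpha}(z'_1,\dots,z'_{j-1}).$$
   Here $z'_i$ consists of $z_i(t)$ and the values of $z_i$ with $t_j$ replaced by the boundedly many samples named in $\alpha$. It does not depend on $t_i$. The set $\Phi_\alpha$ has bounded complexity by fact 1.

   Apply the induction hypothesis to each term, with error $\varepsilon/2$ divided by the number of lists. Multiplication by $\mathbf 1[\alpha(t_{-j})=\alpha]$ preserves cylinder intersections, and their total number is $\varepsilon^{-O(1)}$. ∎

We now define the lift. Pad $V$ with unused items and identify it with a field of size $N\ge2$, a power of two. Let $\mathbb F$ be its extension of degree $\ell$, with trace $\operatorname{Tr}:\mathbb F\to V$. The $j$-th *token* is a vector
$$t_j=(t_{j,h})_{h\ne j}\in X_j=\mathbb F^{K-1}.$$
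Put
$$\chi_h(t)=\operatorname{Tr}\prod_{j\ne h}t_{j,h},\qquad \chi=(\chi_1,\dots,\chi_K).$$
The item $\chi_h(t)$ does not depend on $t_h$. Write $\omega(v,P)=N^K\Pr(v,P)$.

**Theorem A.5.** *For every $K\ge3$, $c$ and $\varepsilon>0$ there is $\ell$, independent of $N$, with the following property. For every shortlist instance, all sets $F_P$ of complexity at most $c$, and all maps $p_h:\prod_{j\ne h}X_j\to\mathbb R^D$,*
$$
\mathbb E_t\sum_P\omega(\chi(t),P)\,\mathbf 1_{F_P}\big(p_1(t_{-1}),\dots,p_K(t_{-K})\big)\le\operatorname{val}+\varepsilon,\tag{7}
$$
*where $\operatorname{val}$ is defined by (3). Moreover, $\mathbb E_t\sum_P\omega(\chi(t),P)\ge1-\varepsilon$.*

**Interpretation** Each document sees all but one token of the query. Its embedding still does almost no better than one that sees only the underlying item.

**Proof** All implied constants depend only on $K,c,\varepsilon$.

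1. **Uniformity**: For each $h$, single out one factor in $\chi_h$. With probability at least $1-K^2/|\mathbb F|$, all other factors are nonzero. Conditional on their values, $\chi(t)$ is uniform on $V^K$. This gives the last assertion for large $\ell$.

2. **Discrepancy**: Fix $i$, and put $r=K-1$. Let $\psi$ be a nontrivial additive character of $V$ and $g$ a cylinder intersection in $t_{-i}$. Fix the token entries that do not occur in $\chi_i$, and apply Cauchy–Schwarz once in each coordinate. This gives
   $$|\mathbb E\,\psi(\chi_i)g|^{2^r}\le\mathbb E\,\psi\Big(\operatorname{Tr}\prod_{j\ne i}(t_{j,i}-t'_{j,i})\Big)\le\frac r{|\mathbb F|}.$$
   The last inequality holds because averaging over one factor gives zero unless another factor vanishes.

   By Fourier inversion, $\mathbf 1[\chi_i=v]-1/N$ has correlation at most $\gamma=(r/|\mathbb F|)^{2^{-r}}$ with every cylinder intersection. Apply Lemma A.4 with error $\gamma^{1/(C+1)}$. For every cylinder intersection $g$ and every test $H$ of bounded complexity in $t_{-i}$,
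   $$\big|\mathbb E\,(\mathbf 1[\chi_i=v]-1/N)\,gH\big|\le2\gamma^{1/(C+1)}=O(|\mathbb F|^{-\Omega(1)}).\tag{8}$$

3. **Hybrids**: For $0\le i\le K$, draw $v_1,\dots,v_i$ uniformly and independently of $t$, and set $v_h=\chi_h(t)$ for $h>i$. Let $Z_i$ be the maximum of
   $$\mathbb E\sum_P\omega(v,P)\,\mathbf 1_{F_P}\big((p_h(t_{-h},v_h))_{h\le K}\big)$$
   over all maps $p_h$. The left side of (7) is at most $Z_0$. Also $Z_K\le\operatorname{val}$, since each fixed $t$ gives maps as in (3). It suffices to prove $Z_{i-1}\le Z_i+\varepsilon/K$.

4. **Best response**: Fix the maps $p_h$ for $h\ne i$. Write $y=t_{-i}$, and now let $v$ denote the item at position $i$.

   A *completion* is a tuple $\xi=(t_i,v_1,\dots,v_{i-1},P)$. Together with $(y,v)$, it determines the list
   $$\bar v=(v_1,\dots,v_{i-1},v,\chi_{i+1}(t),\dots,\chi_K(t)),$$
   the vectors $z_h=p_h(t_{-h},\bar v_h)$ for $h\ne i$, and the weight
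   $$w(y,v,\xi)=\frac{\omega(\bar v,P)}{|X_i|\,N^{i-1}}.$$
   Let $I(y,\xi,z)$ indicate membership in $F_P$ when $z$ is inserted at position $i$. Define
   $$b(y,v)=\max_{z\in\mathbb R^D}\sum_\xi w(y,v,\xi)\,I(y,\xi,z).$$
   Optimizing $p_i$ gives $\mathbb E_y\,b(y,\chi_i(y))$ in hybrid $i-1$ and $\mathbb E_{y,v}\,b(y,v)$ in hybrid $i$. We show that these differ by at most $\varepsilon/K$.

5. **Sampling completions**: Call $y$ *regular* if none of its field entries is zero. For regular $y$, the items $\chi_h(t)$, $h>i$, are independent and uniform as $t_i$ varies. Hence the weights sum to
   $$W(v)=N\Pr[\text{the shortlist has item }v\text{ at position }i].$$
   If $W(v)=0$, then $b(y,v)=0$ and we set $\tilde b(y,v)=0$. Otherwise define, for all $y$,
   $$
   \tilde b(y,v)=W(v)\sum_{\xi_1,\dots,\xi_R}\ \prod_{j\le R}\frac{w(y,v,\xi_j)}{W(v)}\ \cdot\ \max_z\frac1R\sum_{j\le R}I(y,\xi_j,z).
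   $$
   The sets of completions indexed by $z$ have bounded VC dimension by fact 2. Uniform convergence gives a constant $R$ such that
   $$|b(y,v)-\tilde b(y,v)|\le\frac{\varepsilon}{6K}W(v)\quad\text{for regular }y.\tag{9}$$

6. **Expanding into tests**: Expand $\tilde b(\cdot,v)$ according to $\xi_1,\dots,\xi_R$ and the values of $\chi_h$, $h>i$, in each completion. With the completions fixed, prescribing these values is a cylinder intersection in $y$.

   The maximum is the average, over $s\in[R]$, of the indicators that some $z$ satisfies at least $s$ of the $R$ conditions. Each such indicator is a test of bounded complexity in $y$. This follows from fact 1, because the vectors at position $h$ do not depend on $t_h$.

   Since $\omega(\bar v,P)\le N^{K-1}W(v)$, the coefficients in this expansion sum to at most $N(2^KN^{2K})^R=N^{O(1)}$. Applying (8) and summing over $v$ gives
   $$\big|\mathbb E_y\tilde b(y,\chi_i(y))-\mathbb E_{y,v}\tilde b(y,v)\big|\le N^{O(1)}|\mathbb F|^{-\Omega(1)}.$$

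7. **Final bound**: Irregular $y$ have probability at most $K^2/|\mathbb F|$, and both $b$ and $\tilde b$ are at most $N^{O(1)}$. Also $\mathbb E_vW(v)=1$, and Step 1 gives $\mathbb E_yW(\chi_i(y))\le2$ for large $\ell$.

   With (9), the two quantities in Step 4 differ by at most
   $$\frac{\varepsilon}{2K}+N^{O(1)}|\mathbb F|^{-\Omega(1)}.$$
   Since $|\mathbb F|=N^\ell$ and $N\ge2$, a sufficiently large constant $\ell$ makes this at most $\varepsilon/K$. ∎

### A.5. Proof of Theorem 4.1

1. **The task**: Take an instance of Theorem A.3 with a small error $\varepsilon_0$. Apply Theorem A.5 with error $\varepsilon_0$ and the complexity bound for the sets $F_P$.

   The documents are all pairs $(h,t_{-h})$. Put $R=\lceil2^KN^K/\varepsilon_0\rceil$. For every token string $t$ and every $k$-set $P$, create $\lfloor R\Pr(\chi(t),P)\rfloor$ queries with relevance set
   $$\{(h,t_{-h}):h\in P\}.$$
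   Here $\Pr(v,P)$ is the probability of $(v,P)$ in the shortlist instance. Since $K$ and $\ell$ are constants, the task is built in deterministic polynomial time.

2. **The No case**: A document returned from the full corpus is also returned from any subcorpus containing it. So a query with more than $\kappa$ relevant documents returned satisfies $(f(h,t_{-h}))_h\in F_P$.

   Measure numbers of queries in units of $R\,N^{-K}\prod_j|X_j|$. By (7), the number of such queries is at most $7\varepsilon_0$. Rounding loses at most $2^KN^K/R\le\varepsilon_0$ units, so the total number of queries is at least $1-2\varepsilon_0$. Choose $\varepsilon_0$ with $7\varepsilon_0/(1-2\varepsilon_0)\le\varepsilon$.

3. **Identifying the shortlist**: Assign algebraically independent reals $\vartheta_\nu$ to the pairs $\nu$ consisting of a position and a token value. For a query or document, let $\sigma$ be the sum of the numbers assigned to its tokens, and let $\tau$ be the sum of their squares. Put
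   $$I(q,d)=\tau_q-\tau_d-(\sigma_q-\sigma_d)^2.$$
   This equals $\sum_\nu c_\nu\vartheta_\nu^2-(\sum_\nu c_\nu\vartheta_\nu)^2$, with $c_\nu\in\{-1,0,1\}$ and $\sum_\nu c_\nu=1$.

   If two coefficients are nonzero, a cross term survives and $I\ne0$. Otherwise $d$ is obtained by erasing one token of $q$, and $I=0$. So $I$ vanishes exactly on the $K$ shortlisted documents.

   For fixed $q$, the function $I$ is affine in the two document features $\sigma_d$ and $\tau_d+\sigma_d^2$. Thus $I^2$ is affine in five document features.

4. **The Yes case**: Give document $(h,t_{-h})$ these five features, together with the $2\Delta$ features $\phi(\chi_h(t))$ from Theorem A.3. Let $A_q$ be the affine function separating the shortlist of $q$, and use the score
   $$A_q(\phi(\chi_h(t)))-M\,I(q,d)^2,\qquad d=(h,t_{-h}).$$
   On the shortlist, the score is positive for relevant documents and negative for distractors. For sufficiently large $M$, it is negative on every other document.

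   Dropping the constant term preserves the ranking and leaves an inner product in dimension $2\Delta+5=D_0$. ∎
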